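\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The computational price of double robustness\\ for individualized treatment rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individualized treatment rules are often estimated by maximizing a doubly robust
estimate of the mean outcome, whose bias is the product of the errors in a propensity
model and an outcome model. Efficient augmentation and relaxation learning (EARL)
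replaces this difficult maximization by a convex problem. We ask how much of the product
rate a tractable method can keep. Consider a binary outcome, an arbitrary distribution of
bounded covariates, and a treatment effect that is linear in $p$ covariates on a smooth
non-collapsible scale. Examples are the log odds ratio and the scale that EARL with a
smooth loss targets in a balanced trial. Suppose that the propensity model has $L_2$ error
$n^{-\alpha}$ and the outcome model has $L_q$ error $n^{-\beta}$, where $2\le q<\infty$
and $0<\beta\le1/2$. Up to factors polynomial in $p$ and $\log n$, the minimax regret
exponent is $\min(\alpha+\beta,1/2)$. We show that for polynomial-time estimators it is
exactly $\min(q\beta,\alpha+\beta,1/2)$, assuming subexponential hardness of learning
parity with noise. For ridge-penalized convex relaxations it is at most $q\beta/2$, with
no computational assumption. The hinge loss behaves differently. We give a counterexample
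to the product-rate bound stated for EARL with this loss, and a one-pass kernel method
that satisfies a stronger bound.
\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) assigns treatment on the basis of a patient's
covariates. Its regret is the mean outcome lost by using it in place of the best rule.
A standard way to estimate an ITR from observational data is to maximize an augmented
inverse probability weighted estimator (AIPWE) of the mean outcome over a class of rules
(Zhang et al., 2012). The resulting regret depends on the fitted propensity score and
outcome regression through the product of their errors (Athey and Wager, 2021), so that
accuracy in either model compensates for inaccuracy in the other. If the propensity score
is known, no outcome model is needed (Kitagawa and Tetenov, 2018).

Maximizing the AIPWE is a combinatorial problem. Zhao et al. (2019) proposed efficient
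augmentation and relaxation learning (EARL), which substitutes a convex surrogate, as in
outcome weighted learning (Zhao et al., 2012). Their main theorem states that the product
form survives this substitution for the hinge, logistic, exponential and squared hinge
losses. Double robustness would then have no computational price. However, the surrogate
involves the absolute values of the augmented weights, and the means of these are not
doubly robust.

We determine the price in a model where the treatment effect is linear on a known
non-collapsible scale. In a balanced trial with a binary outcome, correct specification of
EARL with any of its three smooth losses is a model of this kind. Suppose for illustration
that the propensity score is known and the outcome model has $L_2$ error $\ep=n^{-\beta}$.
Apart from sampling error, the worst-case regret then has three levels. Every
ridge-penalized convex relaxation incurs regret at least of order $\ep$, which is no better
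than using the sign of the fitted treatment contrast. A new polynomial-time estimator incurs
regret of order $\ep^2$, and the exponent $2$ cannot be improved in polynomial time if
learning parity with noise is subexponentially hard. Exhaustive search is unaffected by
$\ep$. We obtain the exact polynomial-time exponent for estimated propensity scores and for
every $L_q$ norm with $2\le q<\infty$. For the hinge loss we show that the stated bound fails
for EARL, but that another tractable estimator improves on it.

Several lines of work are close to ours. Bennett and Kallus (2020) observed that correct
specification of a surrogate loss defines a semiparametric model, and studied efficiency in
that model. Van der Laan et al. (2024) noted that an orthogonal loss need not be convex.
Foster and Syrgkanis (2023) bound squared estimation error by the fourth power of a nuisance
error. By the Cauchy--Schwarz inequality this bounds regret by the second power, whereas
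Theorem~\ref{thm:upper}(a) below bounds regret itself by the fourth power. Gao and Hastie
(2021) obtain a second-order bound for linear log odds ratios under an eigenvalue condition,
which we do not impose. Balakrishnan et al. (2023) give statistical lower bounds for
estimators that use black-box nuisance fits. We know of no earlier work that determines how
the best dependence of regret on such fits changes under a computational constraint.

Our proofs borrow from learning theory. The use of a few high-leverage points to defeat
convex losses goes back to Long and Servedio (2010); see also Diakonikolas et al. (2019).
Chen et al. (2020) and Diakonikolas et al. (2022) proved hardness of classification when the
Bayes rule is linear but the noise is uneven. Our reduction combines the link between noisy
parities and conjunctions (Feldman and Kothari, 2015), the approximation of a conjunction by
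a Chebyshev polynomial (Nisan and Szegedy, 1994), and polynomial feature expansion as in
Daniely (2016). Our main estimator is an online Newton method (Hazan et al., 2007; Luo et
al., 2016). Its weights draw on inverse-margin weighting (Chandrasekaran et al., 2025),
uncertainty weighting (He et al., 2022) and selective sampling (Dekel et al., 2012). Liu et
al. (2023) showed for bandits that small misspecification proportional to the gap between
actions can be absorbed.

Section 2 describes the model and the estimators. Section 3 states the results, and
Section 4 discusses their limits. Proofs are in Appendices A--E.

\section{Methods}

\subsection{Background and preliminaries}

We observe $n\ge3$ independent copies of $(X,A,Y)$, with covariates $X$, treatment
$A\in\{-1,1\}$ and an outcome $Y$ for which larger values are preferred. Write
$Q(x,a)=E(Y\mid X=x,A=a)$, $\pi(a;x)=P(A=a\mid X=x)$ and $\tau(x)=Q(x,1)-Q(x,-1)$. Under
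ignorability, consistency and positivity, a rule $d$ has value $V(d)=E[Q\{X,d(X)\}]$ and regret
\[
\Reg(d)=\sup_{d'}V(d')-V(d)=E\big[|\tau(X)|\,1\{d(X)\ne\sgn\,\tau(X)\}\big].
\]
We set $\sgn(0)=1$, and $x_+$ and $x_-$ denote positive and negative parts.

Estimates $\wh\pi$ and $\wh Q$ come from an independent sample, and we treat them as fixed
functions. The augmented weights are
\[
\wh W_a=\wh Q(X,a)+\frac{1(A=a)}{\wh\pi(a;X)}\{Y-\wh Q(X,a)\},\qquad a=\pm1,
\]
and $W_a$ denotes the same expression with the true $\pi$ and $Q$. The AIPWE of $V(d)$ is
$\pn\wh W_{d(X)}$. Its double robustness comes from the identity
\begin{equation}\label{eq:bias}
E(\wh W_a\mid X)-Q(X,a)=\Big\{\frac{\pi(a;X)}{\wh\pi(a;X)}-1\Big\}\{Q(X,a)-\wh Q(X,a)\}.
\end{equation}

For a convex loss $\phi$ and a Hilbert space $\mathcal F$, EARL minimizes
$\pn\sum_a|\wh W_a|\phi\{a\,\sgn(\wh W_a)f(X)\}+\lambda\|f\|^2$ over $\mathcal F$, and may
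average the minimizers over a fixed number of sample splits. Define the $\phi$-risk and its
approximation error by
\[
\mathcal R_\phi(f)=E\sum_a|W_a|\phi\{a\,\sgn(W_a)f(X)\},\qquad
\mathcal A(\lambda)=\inf_{f\in\mathcal F}\{\lambda\|f\|^2+\mathcal R_\phi(f)\}-\inf_f\mathcal R_\phi(f),
\]
where the last infimum is over measurable functions. Suppose that $\wh\pi$ and $\wh Q$ have
$L_2$ errors $O(n^{-\alpha})$ and $O(n^{-\beta})$. Under boundedness conditions and an entropy
condition with exponent $v\in(0,2)$, which we read as applying to the unit ball of
$\mathcal F$, Theorem 3.1 of Zhao et al. (2019) states that
\begin{equation}\label{eq:earl}
\psi\{c\,\Reg(\sgn\wh f\,)\}\lesssim\mathcal A(\lambda)+n^{-\frac2{v+2}}\lambda^{-\frac v{v+2}}
+\frac1{n\lambda}+\frac{n^{-\alpha-\beta}+n^{-1/2-\alpha}+n^{-1/2-\beta}}{\lambda^{1/2}}.
\end{equation}
Here $c>0$ is a normalizing constant, $\psi(t)=|t|$ for the hinge loss, and $\psi(t)\asymp t^2$
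for the three smooth losses. Their displayed approximation error uses $W_a\phi\{af(X)\}$ in
place of the summand of $\mathcal R_\phi$. The two versions agree when $W_{\pm1}\ge0$.

\subsection{Effect scales and the target of EARL}\label{sec:scale}

Let $Y\in\{0,1\}$, and call $b(x)=Q(x,-1)$ the baseline. Fix a compact interval
$I\subset(0,1)$ of positive length. An \emph{effect scale} is a three times continuously
differentiable function $T$ on $I\times[-1,1]$ such that, for constants $0<\kappa\le L$,
\[
T(b,0)=0,\qquad\kappa\le\partial_uT(b,u)\le L,\qquad0<b+T(b,u)<1.
\]
An effect of size $u$ moves the success probability from $b$ to $b+T(b,u)$. We suppose that
$T$ and $\partial_bT$ can be evaluated in polynomial time. Put
$\Gamma=\frac12\sup|\partial_b^2\partial_uT|$. The scale is \emph{non-collapsible} if
$T(\cdot,u)$ fails to be affine for some $u$, or equivalently if $\Gamma>0$. The log odds
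ratio is the classical example (Greenland et al., 1999).

EARL supplies further examples. If $\pi\equiv1/2$, then $E(W_a\mid X)=Q(X,a)$ and
$E(|W_a|\mid X)=Q(X,a)\{2-Q(X,a)\}$. Pointwise minimization shows that the minimizer $f^*$ of
$\mathcal R_\phi$ satisfies
\begin{equation}\label{eq:circle}
\tau=\chi(f^*)\{b(2-b)+(b+\tau)(2-b-\tau)\},
\end{equation}
where $\chi(f)$ is $\tanh(f/2)$, $\tanh f$ or $f$ for the logistic, exponential or squared
hinge loss. Put $f^*=c_0u$ for a small constant $c_0>0$. By the implicit function theorem,
\eqref{eq:circle} defines an effect scale $\tau=T_\phi(b,u)$. For $u\ne0$ the points
$(b,b+\tau)$ that solve \eqref{eq:circle} lie on a circle, so $T_\phi$ is non-collapsible.

Our model has $X=(Z,U)$, with tailoring variables $Z\in[-1,1]^p$, $p\le n$, and a further
observed covariate $U\in[0,1]$. It requires that
\begin{equation}\label{eq:model}
\tau(X)=T\{b(X),\theta^{*\top}Z\},\qquad b(X)\in I,\qquad|\theta^{*\top}Z|\le1,\qquad\|\theta^*\|_2\le p.
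\end{equation}
The baseline and the law of $X$ are otherwise arbitrary. The optimal rule is
$\sgn(\theta^{*\top}z)$. When $T=T_\phi$ and $\pi\equiv1/2$, the model says that the target
$f^*$ of EARL is exactly linear.

\subsection{Margin-weighted augmented learning}\label{sec:alg}

Let $\wh b(x)$ be the point of $I$ nearest to $\wh Q(x,-1)$. For $v\in[-1,1]$, let $S_t(v)$ be
the score
\[
T(\wh b,v)+\partial_bT(\wh b,v)(\wh W_{-1}-\wh b)-(\wh W_1-\wh W_{-1})
\]
evaluated at the $t$th observation. The part of its bias that is not a product of nuisance
errors is bounded by a multiple of $|v|$. Patients near the current decision boundary therefore
give the most reliable information, and we weight them most heavily.

Choose $r\in(0,1]$, and set $\Lambda=5p\log n$ and $\rho^2=nr/\Lambda$. Start from $\theta_1=0$,
with $H_1$ equal to $p^{-2}$ times the identity. At step $t=1,\dots,n$, let $v_t$ be
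$\theta_t^\top Z_t$ truncated to $[-1,1]$, and let $\sigma_t=(Z_t^\top H_t^{-1}Z_t)^{1/2}$ and
$s_t=r+\rho\sigma_t$. Use either
\[
\text{soft weights }\ \omega_t=\frac1{|v_t|+s_t}\qquad\text{or hard weights }\ 
\omega_t=\frac{1(|v_t|\le s_t)}{s_t}.
\]
With the convention $0/0=0$, update
\begin{gather*}
\theta_t'=\theta_t-\frac{\theta_t^\top Z_t-v_t}{\sigma_t^2}H_t^{-1}Z_t,\qquad
H_{t+1}=H_t+\kappa\omega_tZ_tZ_t^\top,\\
\theta_{t+1}=\theta_t'-\omega_tS_t(v_t)H_{t+1}^{-1}Z_t.
\end{gather*}
The estimated rule is $\wh d(x)=\sgn(\theta_t^\top z)$ for one index $t$ drawn uniformly from
$\{1,\dots,n\}$. The cost is $O(np^2)$ arithmetic operations and $O(n)$ function evaluations.

\subsection{Augmentation inside the margin}\label{sec:hinge}

For the hinge loss we do not use model \eqref{eq:model}. Let $\mathcal F$ be a reproducing
kernel Hilbert space with kernel $\mathcal K$. At the $t$th observation define
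\[
g_t(v)=\begin{cases}-(AY)_+,&v<-1,\\-(\wh W_1-\wh W_{-1}),&|v|\le1,\\(AY)_-,&v>1.\end{cases}
\]
Start from $f_1=0$ and set $f_{t+1}=f_t-(n\lambda)^{-1}g_t\{f_t(X_t)\}\mathcal K(X_t,\cdot)$.
Return $\widetilde d=\sgn f_t$ for a uniformly drawn $t\le n$. The fitted models are used only
inside the margin, and there the weights enter without absolute values.

\section{Theoretical properties}

Throughout, $q\in[2,\infty)$ is fixed, $\|\cdot\|_q$ is the $L_q$ norm under the law of $X$, and
$\ep_\pi,\ep_Q\in[0,1]$.

\begin{assumption}\label{as:nuis}
$|Y|\le1$ and $|\wh Q|\le1$. Both $\pi$ and $\wh\pi$ take values in $[c_\pi,1-c_\pi]$, where
$0<c_\pi<1/2$. For $a=\pm1$, $\|\wh\pi(a;\cdot)-\pi(a;\cdot)\|_2\le\ep_\pi$ and
$\|\wh Q(\cdot,a)-Q(\cdot,a)\|_q\le\ep_Q$.
\end{assumption}

Let $\mathcal P$ be the set of triples $(P,\wh\pi,\wh Q)$ with binary outcome that satisfy
\eqref{eq:model} and Assumption~\ref{as:nuis}. An estimator may use the sample, $\wh\pi$ and
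$\wh Q$, and may return any rule. Its worst-case regret is
$\mathcal E(\wh d)=\sup_{\mathcal P}E\,\Reg(\wh d)$. Unless stated otherwise, constants depend
only on $T$, $c_\pi$ and $q$. The following benchmark uses standard arguments and is proved in
Appendix B.

\begin{prop}\label{prop:stat}
For every effect scale,
\[
\min\{\ep_Q,(p/n)^{1/2}\}+\ep_\pi\ep_Q\lesssim\inf_{\wh d}\mathcal E(\wh d)\lesssim(p/n)^{1/2}+\ep_\pi\ep_Q.
\]
The upper bound is attained by maximizing the AIPWE over linear rules.
\end{prop}

The next result concerns the estimator of Section~\ref{sec:alg}, and is proved in Appendix A.
Write $D(x)=|\wh b(x)-b(x)|$.

\begin{thm}\label{thm:upper}
There are constants $c_1>0$ and $C_1\ge1$ such that the following hold for every member of
$\mathcal P$.
\begin{itemize}
\item[(a)] With soft weights and $r\ge\Lambda^{1/2}(n^{-1/2}+\ep_\pi\ep_Q)$,
\[
E\,\Reg(\wh d)\lesssim r+\Gamma^2E\{D(X)^4\}.
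\]
\item[(b)] With hard weights and
\[
r\ge C_1\Lambda\big[(n^{-1}\log n)^{1/2}+\ep_\pi\ep_Q+P\{D(X)>c_1\Lambda^{-1/4}\}\big],
\]
we have $E\,\Reg(\wh d)\lesssim r$.
\end{itemize}
\end{thm}

In part (a), the term added to the product rate is at most $\Gamma^2\ep_Q^{\min(q,4)}$, and it
does not grow with $p$. In part (b), the added term involves only the fraction of patients for
whom the outcome model is badly wrong. By Markov's inequality this fraction is
$O(\Lambda^{q/4}\ep_Q^q)$. We now show that a term of this size is unavoidable in polynomial time.

\begin{assumption}[Learning parity with noise]\label{as:lpn}
There is a rational $\nu\in(0,1/2)$ for which no randomized algorithm with running time
$2^{O(N^{2/3})}$ distinguishes the following two sources of independent samples with advantage at
least $1/2$ for all large $N$. The first returns $(\mathbf a,\mathbf a^\top\mathbf s+e)$, where
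$\mathbf s\in\mathbb F_2^N$ is a uniformly drawn secret, $\mathbf a$ is uniform on $\mathbb F_2^N$
and $e$ is Bernoulli$(\nu)$. The second returns uniform elements of
$\mathbb F_2^N\times\mathbb F_2$.
\end{assumption}

For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(N/\log N)}$. We call an
estimator \emph{polynomial-time} if a randomized algorithm, given the sample, a point $x$, and
query access to $\wh\pi$ and $\wh Q$, computes $\wh d(x)$ in time polynomial in the length of its
input. The rule need not be linear. The following result is proved in Appendix C.

\begin{thm}\label{thm:hard}
Let $T$ be non-collapsible and let Assumption~\ref{as:lpn} hold. Fix $\beta,\gamma>0$ and a rational
$\delta\in(0,1]$. Take $p=\lfloor n^\delta\rfloor$, $\ep_Q=n^{-\beta}$ and any $\ep_\pi$. Then no
polynomial-time estimator has $\mathcal E(\wh d)=O(n^{-q\beta-\gamma})$. This remains true if
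$\mathcal P$ is restricted to trials with $\pi=\wh\pi\equiv1/2$.
\end{thm}

Convexity has a further cost. By a \emph{convex relaxation} we mean a rule $\sgn(\wh\theta^\top z)$
in which $\wh\theta$ minimizes
\[
\pn\,\ell_n\{\theta^\top Z;\,A,Y,\wh\pi(1;X),\wh Q(X,1),\wh Q(X,-1)\}+\lambda\|\theta\|_2^2.
\]
Here $\ell_n$ is any real-valued function that is convex in its first argument, and $\lambda>0$ may
depend on the data in any way. The loss may change with $n$. The next result needs no computational
assumption, and is proved in Appendix D.

\begin{thm}\label{thm:convex}
Let $T$ be non-collapsible, $p\ge2$, and $\ep_Q=n^{-\beta}$ with $0<q\beta<1$. Every convex relaxation
satisfies
\[
\liminf_{n\to\infty}\ n^{q\beta/2}\,\mathcal E(\wh d)>0,
\]
even if $\mathcal P$ is restricted to trials with $\pi=\wh\pi\equiv1/2$. The same holds for linear EARL
averaged over a fixed number of sample splits, with any of its four losses.
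\end{thm}

Define the \emph{exponent} of a class of estimators as the supremum of those $e$ for which some member of
the class and some $C$ satisfy $\mathcal E(\wh d)\le C(p\log n)^Cn^{-e}$ for all $n$ and all $p\le n$.

\begin{cor}\label{cor}
Let $T$ be non-collapsible, $\ep_\pi=n^{-\alpha}$ and $\ep_Q=n^{-\beta}$, with $0<\alpha\le\infty$ and
$0<\beta\le1/2$. The exponents are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
All estimators&$\min(\alpha+\beta,\,1/2)$\\
Polynomial-time estimators, under Assumption~\ref{as:lpn}&$\min(q\beta,\,\alpha+\beta,\,1/2)$\\
Convex relaxations&at most $\min(q\beta/2,\,\alpha+\beta,\,1/2)$\\
\hline
\end{tabular}
\end{center}
\end{cor}

The first row is Proposition~\ref{prop:stat}, and it bounds the other two. The second row is attained by
Theorem~\ref{thm:upper}(b); if the required $r$ exceeds one, any rule satisfies the bound. An exponent
above $q\beta$ would contradict Theorem~\ref{thm:hard} for small $\delta$ and $\gamma$. The third row
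follows from Theorem~\ref{thm:convex}.

For $q=2$, the first two rows agree exactly when $\beta\ge\min(\alpha,1/4)$. Thus, in polynomial time,
an accurate outcome model compensates for a poor propensity model, but even a known propensity score does
not fully compensate for a poor outcome model. The third row is then at most $\beta$, which is already
attained by the rule $\sgn\{\wh Q(x,1)-\wh Q(x,-1)\}$.

\begin{remark}
The dependence on $p$ is also sharp when $q\le4$ and $\alpha+\beta\ge1/2$. If $p=\lfloor n^\delta\rfloor$
and $\beta\le(1-\delta)/2$, then Proposition~\ref{prop:stat} and Theorems~\ref{thm:upper}(a)
and~\ref{thm:hard} show that, under the conditions of the last, the best polynomial-time rate has exponent
$\min\{q\beta,(1-\delta)/2\}$. Without the computational constraint the exponent is $(1-\delta)/2$.
\end{remark}

\begin{remark}
Take $T=T_\phi$, $q=2$ and a balanced trial, so that $\mathcal A(\lambda)\lesssim p^2\lambda$. With
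$\lambda=n^{-1/3}$, a uniform version of \eqref{eq:earl} with constants polynomial in $p$ would give exponent
$1/6$ for every $\beta>0$. Theorem~\ref{thm:convex} excludes this for EARL when $\beta<1/6$. Under
Assumption~\ref{as:lpn}, Theorem~\ref{thm:hard} excludes it for every polynomial-time estimator when
$\beta<1/12$. This remark concerns the approximation error of $\mathcal R_\phi$, and not the version with signed
weights.
\end{remark}

For the hinge loss, \eqref{eq:earl} fails under either version of the approximation error, but the failure can be
repaired. The proof is in Appendix E.

\begin{thm}\label{thm:hinge}
Let $\phi$ be the hinge loss.
\begin{itemize}
\item[(a)] Let $X$ be uniform on $[-1,1]$, $\pi=\wh\pi\equiv1/2$ and $Y=1(AX>0)$. Let $\mathcal F$ consist of the
affine functions, with the Euclidean norm on coefficients. Let $\wh Q=Q$, except that $\wh Q(x,-1)=n^{-\beta}$ for
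$x>0$, where $0<\beta<1/2$. For any positive $\lambda_n\to0$, the regret of EARL, with or without averaging over
sample splits, is at least $n^{-\beta}/10$ with probability tending to one.
\item[(b)] Under Assumption~\ref{as:nuis} alone, for any bounded kernel and any $\lambda>0$, the estimator of
Section~\ref{sec:hinge} satisfies
\[
E\,\Reg(\widetilde d)\lesssim\mathcal A(\lambda)+\frac1{n\lambda}+\ep_\pi\ep_Q+\frac{(\ep_\pi\ep_Q)^2}{\lambda}.
\]
The constant depends only on $c_\pi$ and $\sup_x\mathcal K(x,x)$.
\end{itemize}
\end{thm}

In part (a) the distribution is fixed and $W_a=Q(X,a)\ge0$. The functions $f(x)=Bx$ show that
$\mathcal A(\lambda)\le\inf_{B\ge1}\{\lambda B^2+1/(2B)\}=O(\lambda^{1/3})$. With $\lambda=n^{-3/5}$ and $\alpha=1/2$,
the right side of \eqref{eq:earl} is $O(n^{-1/5})$. Hence \eqref{eq:earl} is false for $\beta<1/5$. Since regret is
bounded, part (b) implies that $\widetilde d$ satisfies \eqref{eq:earl} in expectation for $\lambda\le1$. It also
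removes the entropy term and the entropy condition.

\section{Discussion}

In the model studied here, the loss of the product rate has two separate causes. One is convexity, and it can be
avoided by letting the weights depend on the current rule. The other is computational, and under
Assumption~\ref{as:lpn} it affects every tractable method.

The results are worst-case statements. The lower bounds in Theorems~\ref{thm:hard} and~\ref{thm:convex} use small
subgroups in which the outcome model is badly wrong, and covariate distributions that are poorly conditioned. Better
rates may hold under additional design conditions. Theorem~\ref{thm:convex} does not cover losses that use the
covariates in other ways, for example through leverage scores, and we have not shown that its exponent is attained.
The choice of $r$ in Theorem~\ref{thm:upper} uses upper bounds on the nuisance errors. Two open problems are the sharp
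dependence on $p$ when $q>4$, and the corresponding exponents for multi-stage rules.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

In both parts $r^2\ge\Lambda/n$. Hence $nr\ge\Lambda/r\ge\Lambda$, $\rho\ge1$ and $r\ge1/n$. Write
\[
u_t=\theta^{*\top}Z_t,\qquad e_t=v_t-u_t,\qquad D_t=D(X_t),\qquad
\Phi_t=(\theta_t-\theta^*)^\top H_t(\theta_t-\theta^*).
\]
Then $\Phi_1\le1$. Since $X_t$ is independent of $\theta_t$,
\begin{equation}\label{eq:otb}
E\,\Reg(\wh d)\le\frac Ln\sum_{t=1}^nE\{|u_t|1(u_tv_t\le0)\}.
\end{equation}
On the event $u_tv_t\le0$ we have $|e_t|=|u_t|+|v_t|$. Truncation and the Cauchy--Schwarz inequality give
$|e_t|\le\sigma_t\Phi_t^{1/2}$. For either choice of weights, therefore,
\begin{equation}\label{eq:cs}
\omega_t|e_t|\le|e_t|/s_t\le\Phi_t^{1/2}/\rho.
\end{equation}

\emph{Leverages.} Let
$l_t=\kappa\omega_tZ_t^\top H_{t+1}^{-1}Z_t=\kappa\omega_t\sigma_t^2/(1+\kappa\omega_t\sigma_t^2)$. Then
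$l_t\le\log(\det H_{t+1}/\det H_t)$. Bounding the determinant by the trace, and using $\omega_t\le1/r$ and $\kappa<1$,
gives
\[
\sum_tl_t\le p\log(1+np^2/r)\le\Lambda.
\]
Put $J_t=\min(s_t,1)1(|v_t|\le s_t)$. If $\rho\sigma_t\le r$, then $J_t\le2r$. If $\rho\sigma_t>r$ and $|v_t|\le s_t$,
then $\omega_t\ge1/(2s_t)$ and $\sigma_t\ge s_t/(2\rho)$. In that case
$\kappa\omega_t\sigma_t^2\ge\kappa J_t/(8\rho^2)$, so $J_t\le(1+8\rho^2/\kappa)l_t$. Consequently
\begin{equation}\label{eq:J}
\sum_tJ_t\le(3+8/\kappa)\,nr.
\end{equation}

\emph{One step.} The vector $\theta_t'$ is the $H_t$-projection of $\theta_t$ onto
$\{\theta:|\theta^\top Z_t|\le1\}$. This set contains $\theta^*$, and $\theta_t'^\top Z_t=v_t$. Let $M$ bound $|S_t|$.
Expanding the quadratic form gives
\begin{equation}\label{eq:step}
\Phi_{t+1}\le\Phi_t+\xi_t+\frac{M^2}{\kappa r}\,l_t,\qquad\xi_t=\kappa\omega_te_t^2-2\omega_tS_t(v_t)e_t.
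\end{equation}
Since $T(\cdot,0)=0$, we have $|\partial_b^2T(b,v)|\le2\Gamma|v|$. By Taylor's theorem and \eqref{eq:bias},
\[
\big|E\{S_t(v)\mid X_t\}-T\{b(X_t),v\}+T\{b(X_t),u_t\}\big|\le\Gamma D_t^2|v|+B(X_t),
\]
where $B\ge0$ does not depend on $v$ and $\bar B=EB(X)\lesssim\ep_\pi\ep_Q$. Let $\mathcal G_t$ be generated by the first
$t-1$ observations. As $\partial_uT\ge\kappa$,
\begin{equation}\label{eq:drift}
E(\xi_t\mid\mathcal G_t,X_t)\le-\kappa\omega_te_t^2+2\omega_t|e_t|\{\Gamma D_t^2|v_t|+B(X_t)\}.
\end{equation}

\emph{Part (a).} Since $\omega_tv_t^2\le1$,
\[
2\omega_t|e_t|\Gamma D_t^2|v_t|\le\tfrac12\kappa\omega_te_t^2+2\Gamma^2D_t^4/\kappa.
\]
Let $F=\max_{t\le n+1}E\Phi_t$, which is finite by \eqref{eq:step}. Combine \eqref{eq:cs}, \eqref{eq:step} and
\eqref{eq:drift}, and use the independence of $X_t$ and $\Phi_t$. For $0\le m\le n$,
\[
E\Phi_{m+1}+\frac\kappa2\sum_{t\le m}E(\omega_te_t^2)\le K+2aF^{1/2}\le K+2a^2+F/2,
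\]
where $a=n\bar B/\rho$ and $K=1+M^2\Lambda/(\kappa r)+2n\Gamma^2E\{D(X)^4\}/\kappa$. Maximizing over $m$ gives
$F\le2K+4a^2$. The condition on $r$ gives $a^2=n\bar B^2\Lambda/r\lesssim nr$. Hence
\[
\sum_tE(\omega_te_t^2)\lesssim nr+n\Gamma^2E\{D(X)^4\}.
\]
Now suppose that $u_tv_t\le0$. If $|e_t|\ge s_t$, then $\omega_t\ge1/(2|e_t|)$, so $|u_t|\le2\omega_te_t^2$. Otherwise
$|u_t|\le J_t$. Part (a) follows from \eqref{eq:otb} and \eqref{eq:J}.

\emph{Part (b).} Let $h=c_1\Lambda^{-1/4}$ and $\zeta=P\{D(X)>h\}$. By \eqref{eq:J}, we may fix $c_1$ so that
$\sum_t\Gamma^2h^4J_t/\kappa\le\rho^2/4$. Define
\[
\xi_t'=(\xi_t-\Gamma^2h^4J_t/\kappa)\,1\big(\max_{j\le t}\Phi_j\le\rho^2\big).
\]
The indicator is $\mathcal G_t$-measurable. When it equals one, $\omega_t|e_t|\le1$ by \eqref{eq:cs}, so $|\xi_t'|$ is
bounded by a constant. Hard weights satisfy $\omega_tv_t^2\le J_t$. Thus, when the indicator equals one,
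\[
-\kappa\omega_te_t^2+2\omega_t|e_t|\Gamma D_t^2|v_t|\le
\begin{cases}\Gamma^2h^4J_t/\kappa,&D_t\le h,\\2\Gamma,&D_t>h.\end{cases}
\]
By \eqref{eq:drift}, $E(\xi_t'\mid\mathcal G_t)\le2\Gamma\zeta+2\bar B$. The maximal form of Azuma's inequality shows that,
with probability at least $1-1/n$,
\[
\max_{m\le n}\sum_{t\le m}\xi_t'\le2n(\Gamma\zeta+\bar B)+C(n\log n)^{1/2}.
\]
On this event, suppose that $m$ is the first index with $\Phi_m>\rho^2$. By \eqref{eq:step},
\[
\Phi_m\le1+\frac{M^2\Lambda}{\kappa r}+\frac{\rho^2}4+2n(\Gamma\zeta+\bar B)+C(n\log n)^{1/2}.
\]
However, $\Lambda/r\le n^{1/2}$ and $\rho^2\ge C_1\{(n\log n)^{1/2}+n\ep_\pi\ep_Q+n\zeta\}$. For large $C_1$ the right side
is at most $\rho^2$, a contradiction. On this event we therefore have $|e_t|\le s_t$ for every $t$, and so
$|u_t|1(u_tv_t\le0)\le J_t$. By \eqref{eq:otb} and \eqref{eq:J}, the expected regret is $O(r+1/n)=O(r)$. \qed

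\medskip
Exact arithmetic is not needed. By \eqref{eq:step} and the definition of $H_t$, the quantities $\theta_t$, $H_t$ and
$H_t^{-1}$ are bounded by a power of $n$. Rounding to $O(\log n)$ bits therefore adds at most $1/n$ to each application of
\eqref{eq:step}. Resolving near-ties in the hard weights in favor of an update changes only the constants.

\section{Two lemmas, and proof of Proposition~\ref{prop:stat}}

The first lemma says that variation along $U$ can be hidden from any estimator. It is a version of the mixture argument of
Robins et al. (2009) and Balakrishnan et al. (2023).

Fix $\theta^*$, $\wh\pi$, $\wh Q$ and a finitely supported law for $Z$. Let $U$ be independent of $Z$ and uniform on $J$
points. For each $z$, let $m_z$ be a finitely supported law for a pair $(\pi,b)$, where $\pi$ is the probability of $A=1$.
The \emph{pooled law} generates an observation by drawing $X$, drawing a fresh pair from $m_Z$, and then drawing $A$ and $Y$
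according to \eqref{eq:model}. Put
\[
R_{\theta^*}(d)=E\big[|\theta^{*\top}Z|\,1\{d(X)\ne\sgn(\theta^{*\top}Z)\}\big].
\]

\begin{lem}\label{lem:pool}
Suppose that every assignment of a support point of $m_z$ to each value of $X$ with $Z=z$ gives a member of $\mathcal P$. Then
every estimator satisfies $\mathcal E(\wh d)\ge\kappa\{E_{\rm pool}R_{\theta^*}(\wh d)-n^2/J\}$.
\end{lem}

\begin{proof}
Draw the assignment at random from the laws $m_z$, independently over values of $X$. Given that $U_1,\dots,U_n$ are distinct,
the sample has the same distribution as under the pooled law. A tie has probability at most $n^2/J$. For every assignment,
$\Reg(d)\ge\kappa R_{\theta^*}(d)$, and $R_{\theta^*}(d)\in[0,1]$ does not depend on the assignment.
\end{proof}

The second lemma is the only place where non-collapsibility is used.

\begin{lem}\label{lem:window}
If $T$ is non-collapsible, there are dyadic rationals $b_0\in I$ and $\tau_0$, a number $u_0\ne0$, and
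$0<\eta\le\min(|u_0|/2,1-|u_0|)$ with the following property. Whenever $|u-u_0|\le\eta$ and $|\tau-\tau_0|\le\eta$, some law
on three points of $I$ satisfies $E(b)=b_0$ and $E\{T(b,u)\}=\tau$.
\end{lem}

\begin{proof}
A continuous function that is not affine violates the midpoint identity. Hence there are $b_0$, $a$ and $u_0$ such that
$\widetilde T(u)=\{T(b_0-a,u)+T(b_0+a,u)\}/2$ differs from $T(b_0,u)$ at $u=u_0$. Necessarily $u_0\ne0$. By continuity we may
take $|u_0|<1$ and $b_0$ dyadic. Choose a dyadic $\tau_0$ strictly between the two values. For small $\eta$, each admissible
$\tau$ lies between $\widetilde T(u)$ and $T(b_0,u)$ for each admissible $u$. A mixture of the point mass at $b_0$ and the
uniform law on $b_0\pm a$ then has the required means.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
The rules $\sgn(\theta^\top z)$ form a class of VC dimension $O(p)$ that contains the optimal rule. The expected uniform deviation
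of the AIPWE from its mean over this class is $O\{(p/n)^{1/2}\}$. Its bias is $O(\ep_\pi\ep_Q)$ by \eqref{eq:bias}. This proves
the upper bound.

For the lower bounds, let $b_0$ be interior to $I$, take $\wh\pi\equiv1/2$ and $\wh Q\equiv b_0$, and let $c>0$ be small. First take
$\pi\equiv1/2$, $b\equiv b_0$, $Z$ uniform on the coordinate vectors, and $\theta_j^*=\pm c\min\{\ep_Q,(p/n)^{1/2}\}$. Sample laws
that differ in one sign have Kullback--Leibler divergence $O(c^2)$. Each wrong sign costs at least $\kappa|\theta_j^*|/p$, so
Assouad's lemma gives the first term.

Next let $Z$ be the first coordinate vector, and put $a=c\ep_\pi$ and $a'=c\ep_Q$. For $j=\pm1$ and a uniform random sign $\xi$, take
\[
\pi=\tfrac12+a\xi,\qquad b=b_0+ja'(\xi+2a).
\]
Then $E\pi=1/2$, $E\{(1-\pi)b\}=b_0/2$ and $E(\pi b)=b_0/2+2jaa'$. Choose $\theta_1^*=u_j$ to solve $E\{\pi T(b,u_j)\}=-2jaa'$. If
$aa'>0$, then $u_j$ has sign $-j$ and $4aa'/L\le|u_j|\le4aa'/\kappa$. For small $c$, every assignment belongs to $\mathcal P$. The two
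pooled laws are identical, while the two values of $R_{\theta^*}(d)$ sum to at least $4aa'/L$ for every $d$. Lemma~\ref{lem:pool} with
$J\to\infty$ gives the second term.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

Suppose that a polynomial-time estimator has worst-case regret $O(n^{-q\beta-\gamma})$ over balanced trials. We use it to distinguish the
two sources in Assumption~\ref{as:lpn}.

\emph{Constants.} Take $b_0,\tau_0,u_0,\eta$ from Lemma~\ref{lem:window}. Let $\mathcal I$ be the open interval with endpoints
$T(b_0,-u_0/2)$ and $T(b_0,-u_0)$, and pick a dyadic $\tau_1\in\mathcal I$. Note that $|\tau_1-\tau_0|\le1$. Fix an integer $R$ so large that
\[
\eta_R=2\exp\{-R(1/2-\nu)^2/2\}
\]
satisfies $\eta_R\le\eta$ and $[\tau_1-\eta_R,\tau_1+\eta_R]\subset\mathcal I$.

Split the $N$ coordinates into $k=\lceil N^{2/3}\rceil$ blocks, each of size at most $w=\lceil N^{1/3}\rceil$. Put
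$m=\lceil(2k/\eta)^{1/2}\rceil$ and $p_0=(1+k2^w)^m$, so that $\log p_0=O(k)$. Take $n=2^{Ck}$, with a fixed integer $C$ large enough that
\[
p_0\le p=\lfloor n^\delta\rfloor,\qquad2^{-Rk}\ge n^{-\gamma/2}.
\]
Let $\mu$ be a power of two in $[n^{-q\beta-\gamma/4},n^{-q\beta}]$. Let $U$ be uniform on $J=n^{\lceil q\beta+\gamma\rceil+2}$ grid points.
Set $\pi=\wh\pi\equiv1/2$ and $\wh Q\equiv b_0$.

\emph{Simulated patients.} Draw $U$ and $A$ uniformly and independently of everything else. With probability $1-\mu$, set $Z=0$ and draw $Y$ from
Bernoulli$(b_0)$. Otherwise the patient belongs to the \emph{subgroup}. In that case draw $R$ samples from the source, and arrange them as a matrix
$[M_1|\cdots|M_k]\in\mathbb F_2^{R\times N}$ and a label vector $\mathbf y\in\mathbb F_2^R$. The coordinates of $Z$ are the products
\[
\prod_{i\in S}1(M_i\mathbf v_i=0),
\]
over all $S\subset\{1,\dots,k\}$ with $|S|\le m$ and all choices of vectors $(\mathbf v_i)_{i\in S}$. The empty product is included. There are at most
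$p_0$ such coordinates, and we pad with zeros. Thus $Z$ carries exactly the same information as the kernels of $M_1,\dots,M_k$.

Let $\Xi=1$ if $\mathbf y$ has at most $R(1+2\nu)/4$ nonzero entries, and let $\Xi=0$ otherwise. Draw $Y$ from Bernoulli$(b_0)$ if $A=-1$, and from
Bernoulli$(b_0+\tau_\Xi)$ if $A=1$. Within the subgroup, the treatment contrast given $Z$ is
\[
\bar\tau(Z)=\tau_0+(\tau_1-\tau_0)P(\Xi=1\mid Z).
\]
We show that, for either source, this simulation produces a pooled law to which Lemma~\ref{lem:pool} applies. Outside the subgroup we take $b=b_0$, so
that $\wh Q$ is exact there. The $L_q$ error of every assignment is then at most $\mu^{1/q}\le n^{-\beta}$.

\emph{The uniform source.} Here $\Xi$ is independent of $Z$, and $P(\Xi=1)\le\eta_R$ by Hoeffding's inequality. Hence $|\bar\tau-\tau_0|\le\eta$. Let
$\theta^*$ put weight $u_0$ on the empty product and zero elsewhere. Lemma~\ref{lem:window} supplies the baseline laws. The optimal treatment is $\sgn(u_0)$
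throughout the subgroup.

\emph{The parity source.} Fix the secret $(\mathbf s_1,\dots,\mathbf s_k)$, so that $\mathbf y=\sum_iM_i\mathbf s_i+\mathbf e$. The count
$K=\#\{i:M_i\mathbf s_i\ne0\}$ is a function of $Z$.

If $K=0$, then $\mathbf y=\mathbf e$, and Hoeffding's inequality gives $P(\Xi=0\mid Z)\le\eta_R$. Thus $\bar\tau(Z)$ is a constant in $\mathcal I$. It equals
$T(b_0,u_1)$ for some $u_1$ between $-u_0/2$ and $-u_0$.

If $K\ge1$, choose $i$ with $M_i\mathbf s_i\ne0$. Given its kernel, the law of $M_i$ is invariant under left multiplication by invertible matrices. Hence, given
$Z$, the vector $M_i\mathbf s_i$ is uniform on the nonzero vectors and is independent of $\mathbf e$ and the other blocks. Each value of $\mathbf y$ therefore has
conditional probability at most $2\cdot2^{-R}$. Hoeffding's inequality gives $P(\Xi=1\mid Z)\le\eta_R$, so $|\bar\tau(Z)-\tau_0|\le\eta$.

Let $C_m$ be the Chebyshev polynomial of degree $m$, and define
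\[
u=u_0+(u_1-u_0)\frac{C_m\{1+(1-K)/k\}}{C_m(1+1/k)}.
\]
We have $|C_m|\le1$ on $[-1,1]$ and $C_m(1+1/k)\ge1+m^2/k\ge2/\eta$. Thus $u=u_1$ if $K=0$, and $|u-u_0|\le\eta$ if $1\le K\le k$. Moreover, $u$ is a polynomial of
degree at most $m$ in the indicators $1(M_i\mathbf s_i=0)$, and it is bounded by one on $\{0,1\}^k$. Its multilinear form has at most $(k+1)^m$ coefficients, each at
most $2^m$ in absolute value by inclusion--exclusion. Hence $u=\theta^{*\top}Z$, with $\|\theta^*\|_2\le(2k+2)^m\le p$ for large $N$.

Use the baseline $b_0$ when $K=0$, and the laws from Lemma~\ref{lem:window} when $K\ge1$. This represents the simulation as a pooled law. The optimal treatment is
$-\sgn(u_0)$ on the event $K=0$, which has probability at least $2^{-Rk}$ within the subgroup.

\emph{The test.} Run the estimator on $n$ simulated patients. For either source, $|\theta^{*\top}Z|\ge|u_0|/2$ throughout the subgroup. By Lemma~\ref{lem:pool}, the
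expected fraction of the subgroup that receives the wrong treatment is
\[
O(n^{-q\beta-\gamma}/\mu)=O(n^{-3\gamma/4})=o(2^{-Rk}),
\]
uniformly in the secret. With probability tending to one, this fraction is below $2^{-Rk}/4$. The fraction assigned $-\sgn(u_0)$ is then at most $2^{-Rk}/4$ for the
uniform source, and at least $3\cdot2^{-Rk}/4$ for the parity source. Estimate it from $2^{3Rk}$ fresh subgroup covariates, and compare the estimate with $2^{-Rk}/2$. By
Chebyshev's inequality, this identifies the source with probability tending to one. The running time is $2^{O(k)}=2^{O(N^{2/3})}$, contrary to
Assumption~\ref{as:lpn}. \qed

\section{Proof of Theorem~\ref{thm:convex}}

Put $s=n^{-q\beta/2}$, so that $s\le\ep_Q$, $s\to0$ and $sn^{1/2}\to\infty$. Take the constants of Lemma~\ref{lem:window}, and set $\pi=\wh\pi\equiv1/2$ and
$\wh Q\equiv b_0$. The loss reduces to four convex functions $\ell_{ay}$, indexed by the values of $(A,Y)$ and possibly depending on $n$.

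Let $\mathbf p^\tau\in\mathbb R^4$ be the law of $(A,Y)$ when the baseline is $b_0$ and the contrast is $\tau$. For $g\in\mathbb R^4$,
\[
\ip{\mathbf p^\tau}{g}=\ip{\mathbf p^0}{g}-\tau\Delta(g),\qquad\Delta(g)=(g_{1,0}-g_{1,1})/2.
\]
Let $g^+$ and $g^-$ collect the right and left derivatives of the four losses at zero. Define
\[
G=\max_{a,y,\pm}|g_{ay}^\pm|,\qquad\mu^\pm=\ip{\mathbf p^0}{g^\pm},\qquad\mu=\max(\mu^+,-\mu^-),\qquad\Delta_0=\Delta(g^+).
\]
Convexity gives $|\mu^\pm|\le\mu$ and $0\le g_{ay}^+-g_{ay}^-\lesssim\mu$. Suppose, for a contradiction, that $\mathcal E(\wh d)/s\to0$ along a subsequence. We work along
that subsequence. Unused coordinates of $Z$ are set to zero.

\emph{First design.} Let $Z=1$ with probability $1-w$ and $Z=-1$ with probability $w$. Take $b\equiv b_0$ and $\theta^*=s/L$. Both contrasts are at most $s$ in absolute
value, so this design belongs to $\mathcal P$ for large $n$. Choose $w\in\{1/4,3/4\}$ so that $(1-w)\mu^+-w\mu^-\ge\mu/2$.

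The right derivative of the objective at zero is $\pn\xi$, where $\xi=g_{AY}^+$ if $Z=1$ and $\xi=-g_{AY}^-$ if $Z=-1$. For large $n$,
\[
E\xi\ge\mu/4-s(\Delta_0)_+,\qquad|\xi|\le G,\qquad E\xi^2\gtrsim G^2.
\]
If $\pn\xi\ge0$, then $\wh\theta\le0$. The stratum $Z=-1$ then receives the wrong treatment, and the regret is at least $\kappa s/(4L)$. Hence $P(\pn\xi\ge0)\to0$, and in
particular $G>0$ eventually.

It follows that $n^{1/2}E\xi/G\to-\infty$. Otherwise this quantity is bounded below along a further subsequence on which $E\xi/G$ converges. If the limit is positive,
Chebyshev's inequality gives $P(\pn\xi\ge0)\to1$. If it is zero, the variance of $\xi/G$ is bounded below, and the central limit theorem keeps $P(\pn\xi\ge0)$ away from zero.

Thus $\Delta_0>0$ eventually. After dividing the loss and $\lambda$ by $\Delta_0$, we have
\begin{equation}\label{eq:norm}
\Delta_0=1,\qquad\mu\le4s,\qquad G=o(sn^{1/2}).
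\end{equation}

\emph{Second design.} Let $c_2=\min(b_0,1-b_0)$, and now fix $0<w<\min\{\eta c_2/20,1/(2L)\}$. Take $\theta^*=(u_0,\eta)$ and three strata:
\begin{center}
\begin{tabular}{cccc}
$Z$&probability&$\theta^{*\top}Z$&mean contrast\\\hline
$(1,1)$&$s^2/8$&$u_0+\eta$&$\tau_0-\eta$\\
$(1,-1)$&$s^2/8$&$u_0-\eta$&$\tau_0+\eta$\\
$(0,-ws)$&$1-s^2/4$&$-ws\eta$&$\tau_*=T(b_0,-ws\eta)$
\end{tabular}
\end{center}
In the first two strata, the baseline is a function of a uniform $U$ with the law given by Lemma~\ref{lem:window}. In the third it equals $b_0$. Since $|\tau_*|\le s/2$, the $q$th
power of the $L_q$ error is at most $s^2/4+(s/2)^q\le\ep_Q^q$. So this design belongs to $\mathcal P$.

Let $\mathbf n^+$, $\mathbf n^-$ and $\mathbf n^0$ be the vectors of counts of $(A,Y)$ in the three strata. Multiplied by $n$, the objective is
\[
F(t,t')=\sum_{a,y}\big\{\mathbf n_{ay}^+\ell_{ay}(t+t')+\mathbf n_{ay}^-\ell_{ay}(t-t')+\mathbf n_{ay}^0\ell_{ay}(-wst')\big\}+n\lambda(t^2+t'^2).
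\]
With $n_1=ns^2/8$, we have $\mathbf n^\pm/n_1=\mathbf p^{\tau_0\mp\eta}+O_p(s^{-1}n^{-1/2})$. Put $\bar{\mathbf p}=(\mathbf n^++\mathbf n^-)/(2n_1)$. By \eqref{eq:norm},
$\ip{\bar{\mathbf p}}{g^+}=-\tau_0+o_p(1)$.

Let $\wh t$ minimize $F(\cdot,0)$. There are subgradients $g_{ay}\in\partial\ell_{ay}(\wh t)$ with $\ip{\mathbf n^++\mathbf n^-}{g}+2n\lambda\wh t=0$. Write $g=g^++h$.
\begin{itemize}
\item If $\wh t>0$, then $h\ge0$ and $\ip{\bar{\mathbf p}}{h}\le\tau_0+o_p(1)$. Hence
\[
-\Delta(h)\le h_{1,1}/2\le\frac{(\tau_0)_+}{b_0+\tau_0}+o_p(1)\le1-b_0+o_p(1).
\]
\item If $\wh t<0$, then $h\le0$ and $\ip{\bar{\mathbf p}}{-h}\le-\tau_0+o_p(1)$. Hence
\[
-\Delta(h)\le|h_{1,0}|/2\le\frac{(\tau_0)_-}{1-b_0-\tau_0}+o_p(1)\le b_0+o_p(1).
\]
\item If $\wh t=0$, then $h=O(\mu)=o(1)$.
\end{itemize}
All entries of $\mathbf p^{\tau_0}$ are positive. In every case, therefore, $h=O_p(1)$ and $\Delta(g)\ge c_2-o_p(1)$. These bounds are uniform in $\lambda$.

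The function $F$ has the subgradient $(0,\Psi)$ at $(\wh t,0)$, where
\[
\Psi=\ip{\mathbf n^+-\mathbf n^-}{g}-ws\ip{\mathbf n^0}{g^+}.
\]
By \eqref{eq:norm}, the first term is $n_1\{2\eta\Delta(g)+o_p(1)\}$. Also
$|\ip{\mathbf n^0}{g^+}|/n\le\mu+|\tau_*|+O_p(Gn^{-1/2})\le5s$ with probability tending to one. Therefore
\[
\Psi\ge ns^2\{\eta c_2/4-5w-o_p(1)\}>0
\]
with probability tending to one. On this event $F(t,t')>F(\wh t,0)$ whenever $t'>0$, so $\wh\theta_2\le0$. The third stratum then receives treatment $1$, and the regret is at least
$3\kappa w\eta s/4$. This is the required contradiction.

For EARL, $g^+=g^-=\phi'(0)(\wh W_1-\wh W_{-1})$, so $\mu=0$, $\Delta_0=-\phi'(0)>0$ and $G=O(1)$. Thus \eqref{eq:norm} holds after rescaling. In the second design every split gives
$\wh\theta_2\le0$ with probability tending to one, and so does their average. \qed

\section{Proof of Theorem~\ref{thm:hinge}}

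\emph{Part (a).} Write $\ep=n^{-\beta}$. For $X>0$ we have $(\wh W_1,\wh W_{-1})=(1,A\ep)$, and for $X<0$ we have $(\wh W_1,\wh W_{-1})=(0,1)$. With $f(x)=\theta_0+\theta_1x$, EARL minimizes
\[
\pn\big[\phi\{\sgn(X)f(X)\}+\ep\,1(X>0)\phi\{-Af(X)\}\big]+\lambda_n(\theta_0^2+\theta_1^2).
\]
At $f(x)=Bx$, for any fixed $B\ge1$, the objective tends in probability to $1/(2B)$. Its minimum is therefore $o_p(1)$. For each fixed $a\in(0,1)$, with probability tending to one, the minimizer
must then exceed $1/2$ somewhere in $(0,a)$ and fall below $-1/2$ somewhere in $(-a,0)$. Hence it has the form $\wh f(x)=(x-t)/h$, with $h>0$, $h=o_p(1)$ and $t=o_p(1)$. Since
$\lambda_n/h^2=o_p(1)$, we also have $\lambda_n/h=o_p(1)$.

The left derivative in $\theta_0$ is nonpositive at the minimizer:
\begin{align*}
0\ge{}&\pn\{1(t-h<X<0)-1(0<X\le t+h)\}-2\lambda_nt/h\\
&+\ep\,\pn\big[1(X>0)\{1(A=1,X>t-h)-1(A=-1,X\le t+h)\}\big].
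\end{align*}
Empirical probabilities of intervals have uniform error $O_p(n^{-1/2})=o_p(\ep)$. The first term is thus $\{(h-t)_+-(h+t)_+\}/2+o_p(\ep)\ge-t_++o_p(\ep)$, and the last is $\ep\{1/4+o_p(1)\}$. It follows
that $t_+\{1+o_p(1)\}\ge\ep\{1/4+o_p(1)\}$. So $t\ge\ep/5$ with probability tending to one, and the regret is $t/2\ge\ep/10$. An average of increasing affine functions with roots at least $\ep/5$ has a root
at least $\ep/5$, which covers sample splitting.

\emph{Part (b).} Fix $x$ and suppress it from the notation. The conditional hinge risk at a value $w$ is $C_+(1-w)_++C_-(1+w)_+$, where
\[
C_+=E\{(W_1)_++(W_{-1})_-\mid X=x\},\qquad C_-=E\{(W_1)_-+(W_{-1})_+\mid X=x\},
\]
and $C_+-C_-=\tau$. Let $\gamma_\pm=E\{(AY)_\pm\mid X=x\}$.

Write $\pi_a=\pi(a;x)$ and $Q_a=Q(x,a)$. If $A=a$ then $Y=\pi_aW_a+(1-\pi_a)Q_a$, and otherwise $W_a=Q_a$. By convexity,
\[
(Q_a)_\pm\le E(Y_\pm\mid X=x,A=a)\le E\{(W_a)_\pm\mid X=x\}.
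\]
Hence $c_\pi\tau_\pm\le\gamma_\pm\le C_\pm$.

Suppose that $\tau\ge0$; the other case is symmetric. The conditional excess hinge risk is
\[
\mathcal H(w)=\tau(1-w)_++C_-(|w|-1)_+.
\]
Let $\bar g(v)$ equal $-\gamma_+$, $-\tau$ and $\gamma_-$ on $v<-1$, $|v|\le1$ and $v>1$, respectively. We claim that for all $v$ and $w$,
\begin{equation}\label{eq:point}
\bar g(v)(v-w)\ge c_\pi\tau1(v\le0)-\mathcal H(w).
\end{equation}
There are four cases.
\begin{itemize}
\item If $|v|\le1$, the left side is $\tau(1-v)-\tau(1-w)\ge\tau1(v\le0)-\mathcal H(w)$.
\item If $v>1$, it is at least $-C_-(w-1)_+\ge-\mathcal H(w)$.
\item If $v<-1\le w$, it is at least $c_\pi\tau(1+w)\ge2c_\pi\tau-\mathcal H(w)$.
\item If $v<-1$ and $w<-1$, it is at least $-C_+(|w|-1)=2\tau-\mathcal H(w)$.
\end{itemize}
This proves \eqref{eq:point}.

The mean $E\{g_t(v)\mid X_t=x\}$ equals $\bar g(v)$ for $|v|>1$. By \eqref{eq:bias}, for $|v|\le1$ it differs from $\bar g(v)$ by a function of $x$ alone, whose $L_1$ norm is $O(\ep_\pi\ep_Q)$. Fix
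$f\in\mathcal F$ and apply \eqref{eq:point} with $v=f_t(X_t)$ and $w=f(X_t)$. Since $|v-w|\lesssim1+\|f\|$ when $|v|\le1$,
\begin{align*}
c_\pi E\,\Reg(\sgn f_t)\le{}&E\big[g_t\{f_t(X_t)\}\{f_t(X_t)-f(X_t)\}\big]\\
&+\mathcal R_\phi(f)-\inf\mathcal R_\phi+C\ep_\pi\ep_Q(1+\|f\|).
\end{align*}
Expanding $\|f_{t+1}-f\|^2$ and summing over $t$, as in Zinkevich (2003), gives
\[
\frac1n\sum_{t=1}^ng_t\{f_t(X_t)\}\{f_t(X_t)-f(X_t)\}\le\frac{\lambda\|f\|^2}2+\frac C{n\lambda}.
\]
Finally, $\ep_\pi\ep_Q\|f\|\le\lambda\|f\|^2+(\ep_\pi\ep_Q)^2/\lambda$. Average over $t$ and take the infimum over $f$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

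Bennett, A. and Kallus, N. (2020). Efficient policy learning from surrogate-loss classification reductions. arXiv:2002.05153.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM} 50.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K. and Tian, K. (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. \emph{STOC}.

Dekel, O., Gentile, C. and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. \emph{Journal of Machine Learning Research} 13.

Diakonikolas, I., Gouleakis, T. and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}.

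Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

Feldman, V. and Kothari, P. (2015). Agnostic learning of disjunctions on symmetric distributions. \emph{Journal of Machine Learning Research} 16.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Annals of Statistics} 51.

Gao, Z. and Hastie, T. (2021). Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

Greenland, S., Robins, J. M. and Pearl, J. (1999). Confounding and collapsibility in causal inference. \emph{Statistical Science} 14.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69.

He, J., Zhou, D., Zhang, T. and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}.

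Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.

Liu, C., Yin, M. and Wang, Y.-X. (2023). No-regret linear bandits beyond realizability. arXiv:2302.13252.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. \emph{Machine Learning} 78.

Luo, H., Agarwal, A., Cesa-Bianchi, N. and Langford, J. (2016). Efficient second order online learning by sketching. \emph{NeurIPS}.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.

van der Laan, L., Carone, M. and Luedtke, A. (2024). Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972.

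Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. \emph{Biometrics} 68.

Zhao, Y.-Q., Laber, E. B., Ning, Y., Saha, S. and Sands, B. E. (2019). Efficient augmentation and relaxation learning for individualized treatment rules using observational data. arXiv:1901.00663.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association} 107.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.

\endgroup
\end{document}
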